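# The Cost of a Denial-of-Service Blackout in Leaderless Consensus Under Actuator Limits: Exact for Double Integrators, Within Absolute Constants for Longer Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The realistic settling time of a multi-agent system under denial-of-service (DoS) attacks adds the accumulated attack duration to a prescribed convergence duration. This paper asks which deadlines of this kind can be met with bounded actuators. The agents are scalar integrator chains of order $n\ge2$, with known initial states, on a strongly connected digraph. Attacks are detected and disable all links at once, and a bounded part of each disturbance cannot be measured on board. Let $\theta>0$ be the bound on that part divided by the actuator margin. For $n=2$, exact consensus can be guaranteed by a time $t_c$ plus $c$ times the attack duration if and only if $t_c$ is at least the attack-free minimum time and $c\ge1+\theta+\sqrt{2\theta(1+\theta)}$. Necessity covers all causal protocols. A sliding-mode protocol attains the critical coefficient with instantaneous relaying, and every larger coefficient with one-hop information. For every $n\ge2$, with $t_c$ free, the optimal coefficient is within absolute constant factors of $\coth^2(n^{-1}\operatorname{arsinh}\theta^{-1/2})$, and the ratio tends to one uniformly in $n$ as $\theta\to0$.

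## I. Introduction

A scheduled cooperative maneuver needs a bound on the time at which the agents agree. A DoS attack delays agreement in two ways. It removes communication time, and it lets unobserved disturbances separate the agents. Bounded actuators need additional time to undo that separation. A usable deadline must account for both effects.

The duration and frequency model of DoS was introduced in [1]. Predictor-based control tolerates attack fractions arbitrarily close to one when the objective is input-to-state stability [2]. Sufficient conditions for finite-time stability and fixed-time cooperative regulation under DoS appear in [3], [4]. The authors of [5] proposed the realistic settling time, in which each second of attack postpones the deadline by one second. Gopikannan, Kumar, and Sinha [6] obtained this deadline for disturbed leaderless second-order agents, using a sliding variable whose clock pauses during blackouts. Their protocol uses exact local velocities and has no input bound. They left open the feasible deadlines under actuator limits and the design of blackout feedback at higher order.

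Several lines of work bear on these questions. Minimum-time consensus without attacks is characterized by intersections of reachable sets [7], [8]. Inherent limitations of prescribed-time control, concerning noise and gain growth, are established in [9], [10]. Differential games with interrupted observations go back to Chernousko and Melikyan [11], and time-optimal recovery from a feedback disruption is studied in [12]. We know of no result that gives the optimal dependence of a consensus deadline on the attack duration in the present setting. The difficulty is that an attacker can split its time into arbitrarily many blackouts and interrupt each recovery.

We study deadlines in which one second of attack costs $c$ seconds. The agents are integrator chains with bounded inputs, known initial states, and imperfect on-board sensing, and attacks disable all links. Our contributions are as follows. First, we determine all attainable deadlines of this form for second-order agents. One protocol achieves both the attack-free minimum time and the least possible $c$, which exceeds one. Second, we approach this optimum with a one-hop protocol whose gains do not depend on the graph, and we obtain the exact critical attack fraction for second-order agents. No bound on attack frequency is needed. Third, we determine the least $c$ at every order within absolute constants, and with asymptotic equality as the sensing error vanishes. For fixed sensing error and actuator margin, it grows quadratically with the order.

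## II. Background and Problem Formulation

Let $\mathcal G$ be a weighted digraph on $N\ge2$ agents, with $a_{ij}>0$ when agent $i$ receives information from agent $j$. Its Laplacian acts by $(\mathcal L\xi)_i=\sum_j a_{ij}(\xi_i-\xi_j)$.

**Assumption 1.** $\mathcal G$ is strongly connected.

The agents have order $n\ge2$ and obey
$$x_i^{(n)}=u_i+d_i,\qquad |u_i|\le\bar u,\qquad \mathbf x_i=(x_i,\dot x_i,\dots,x_i^{(n-1)}).\tag{1}$$
For the nonlinear agents of [6], $u_i$ represents the command left after the known dynamics are cancelled. *Consensus* means $\mathbf x_1=\dots=\mathbf x_N$. The initial states are known and are not in consensus.

**Assumption 2.** The disturbance is $d_i=m_i+h_i$, where $m_i,h_i$ are arbitrary measurable signals with $|m_i|\le\bar d-\delta$ and $|h_i|\le\delta$, and $0<\delta\le\bar d<\bar u$. Agent $i$ measures $m_i$ at all times but does not measure $h_i$.

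The relevant dimensionless parameter is
$$\theta=\frac{\delta}{\bar u-\bar d}.$$
We rescale the states so that the actuator margin $\bar u-\bar d$ equals $1$. Then $\delta=\theta$.

*Remark 1.* An accelerometer with error at most $\delta$ leads to Assumption 2 when its estimate of $d_i$ is saturated at $\bar d-\delta$. The case $\delta=\bar d$ describes agents with relative measurements only. Exact velocity measurements reveal $d_i$, so the setting of [6] corresponds to $\theta=0$, where our lower bounds do not apply.

Attacks occupy disjoint, nonadjacent half-open intervals, called *blackouts*, with finitely many in bounded time. We set $\zeta(t)=0$ during blackouts and $\zeta(t)=1$ otherwise. As in [6], all agents observe $\zeta$, and $|\Upsilon_A(0,t)|$ is the attack duration up to time $t$.

**Definition 1.** A *protocol* is any causal rule, with arbitrary memory, that generates inputs satisfying (1). It may use the initial states, $\zeta$, the signals $m_i$, and, at attack-free instants, the entire past of the network. Inputs applied during a blackout cannot depend on the values of the $h_i$ in that blackout.

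A protocol is *one-hop* if, after initialization, agent $i$ uses only $\zeta$, $m_i$, its own controller state and, when $\zeta=1$, the relative states and controller states of its in-neighbors.

Links are free of noise and delay. We interpret $\operatorname{sign}(0)$ as $[-1,1]$, and a guarantee must hold for every solution of the resulting differential inclusion.

**Definition 2.** A pair $(t_c,c)$, with $t_c>0$ and $c\ge1$, is *attainable* if some protocol, under all attacks and disturbances, reaches consensus no later than
$$t_c^F=\inf\{t\ge0:\ t\ge t_c+c\,|\Upsilon_A(0,t)|\}\tag{2}$$
whenever this time is finite. The *blackout cost* $c^\star$ is the infimum of $c$ over attainable pairs.

For $c=1$, (2) is the realistic settling time of [5], [6]. Since $\theta>0$, any later blackout can break consensus again. Our protocols will therefore also bound the total time spent out of consensus.

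**Problem.** Under Assumptions 1 and 2, determine the attainable pairs and construct protocols that attain them.

Let $T_0$ be the least time in which undisturbed agents with $|u_i|\le1$ can reach consensus. It is finite, because an integrator chain can be steered to zero with arbitrarily small inputs.

Let $\mathcal P$ be the real polynomials of degree at most $n-1$. For $p\in\mathcal P$ and $\mathbf y=(y,\dots,y^{(n-1)})$, define
$$\langle p,\mathbf y\rangle_t=\sum_{l=0}^{n-1}(-1)^lp^{(l)}(t)\,y^{(n-1-l)}.$$
At each $t$, these are all the linear functionals of $\mathbf y$. Along a trajectory,
$$\frac{d}{dt}\langle p,\mathbf y(t)\rangle_t=p(t)\,y^{(n)}(t).\tag{3}$$

**Lemma 1 ([13], [14]).**

(i) If $\deg P\le l$ and $|P|\le1$ on $[-1,1]$, then $|P'(\xi)|\le\mathsf T_l'(\xi)$ for $\xi\ge1$, where $\mathsf T_l$ is the Chebyshev polynomial.

(ii) The least $L^1[0,1]$ norm of a monic polynomial of degree $l$ is $4^{-l}$.

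## III. Main Results

Assumptions 1 and 2 hold throughout, and differential relations hold almost everywhere. We begin with two obstructions that apply to every protocol. The first is the standard separation argument of linear pursuit games.

**Lemma 2.**

(i) No pair with $t_c<T_0$ is attainable.

(ii) Let $0<\rho<1$, and suppose that
$$\theta\int_0^\rho|p|>\int_\rho^1|p|\quad\text{for some }p\in\mathcal P.\tag{4}$$
For any period $\Pi>0$, consider the blackouts $[k\Pi,(k+\rho)\Pi)$, $k\ge0$. Against every protocol, some disturbance prevents consensus at all times. In particular, $c^\star\ge1/\rho$.

*Proof.* (i) The states reachable at $t_c$ without disturbances and with $|u_i|\le1$ form a compact convex set that misses the consensus subspace. By separation and (3), there are $p_i\in\mathcal P$ with $\sum_ip_i=0$ such that $\ell(t)=\sum_i\langle p_i,\mathbf x_i(t)\rangle_t$ satisfies
$$\ell(0)>\sum_i\int_0^{t_c}|p_i|.$$
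With no attack and $d_i=\bar d\operatorname{sign}p_i$, every admissible input gives $\dot\ell\ge-\sum_i|p_i|$. Thus $\ell>0$ on $[0,t_c]$, whereas consensus forces $\ell=0$.

(ii) We write the proof for $\Pi=1$, since other periods only rescale $p$. Number the agents so that $\mathbf x_1(0)\ne\mathbf x_2(0)$. Put $y=(x_1-x_2)/2$ and $w=(u_1-u_2)/2$, and take $(m_2,h_2)=-(m_1,h_1)$. Then $y^{(n)}=w+d_1$. By induction, it suffices to keep $\mathbf y\ne0$ on $[0,1]$.

Set all $m_i=0$ on $[0,\rho)$. The input $w$ on this interval can be fixed before $h_1$ is chosen. Let $\ell(t)=\langle p,\mathbf y(t)\rangle_t$. Replacing $p$ by $-p$ if necessary, assume $\ell(0)+\int_0^\rho pw\ge0$. On $[0,\rho)$ choose
$$h_1(t)=(1-\varepsilon)\theta\operatorname{sign}p(t)+\alpha_0+\alpha_1t.$$
For small $\varepsilon>0$ and all sufficiently small $\alpha\in\mathbb R^2$, this signal is admissible, and (4) gives $\ell(\rho)>\int_\rho^1|p|$. On $[\rho,1]$ take $d_1=\bar d\operatorname{sign}p$. Then $\dot\ell\ge-|p|$, so $\mathbf y\ne0$ on $[\rho,1]$.

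During the blackout,
$$\begin{pmatrix}y^{(n-2)}\\y^{(n-1)}\end{pmatrix}=g(t)+J(t)\alpha,\qquad J(t)=\begin{pmatrix}t^2/2&t^3/6\\t&t^2/2\end{pmatrix},$$
where $g$ is Lipschitz and independent of $\alpha$, and $\det J=t^4/12$. The values of $\alpha$ that permit consensus in $(0,\rho)$ lie on the locally Lipschitz curve $-J^{-1}g$, which has zero area. Choose $\alpha$ off this curve.

Finally, $|\Upsilon_A(0,t)|\le\rho t+\Pi$, so (2) is finite whenever $c<1/\rho$. No such $c$ is attainable. ∎

We next reduce the network to independent single-agent problems. The reduction uses integral sliding-mode compensation [15] and sign-based consensus [16], with gains timed to remove the error accumulated during a blackout.

Fix $\kappa>1$. Each agent computes a backlog $b$ with $b(0)=0$. During blackouts, $\dot b=1$. At other times, $\dot b=1-\kappa$ while $b>0$, and $\dot b=0$ when $b=0$. An *outage* starts at an attack onset with $b=0$ and ends at the next zero of $b$. If $O(t)$ is the total outage time up to $t$, then $b\ge0$ gives
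$$O(t)\le\frac{\kappa}{\kappa-1}|\Upsilon_A(0,t)|.\tag{5}$$

Choose a plan $w_i^0$, supported on $[0,t_c]$, that brings the undisturbed agents to a common state at $t_c$. Let $\mathbf x^0$ be the initial state of the unforced trajectory through that point. Agent $i$ maintains a model
$$z_i^{(n)}=w_i,\qquad \mathbf z_i(0)=\mathbf x_i(0)-\mathbf x^0.$$
The plan $w_i^0$ would steer this model to zero at $t_c$.

Put $\mathbf e_i=\mathbf x_i-\mathbf z_i$, and let $e^j\in\mathbb R^N$ collect the $j$th components of the $\mathbf e_i$. The applied input is
$$u_i=\begin{cases}w_i-m_i-\theta\operatorname{sign}\big((\mathcal Le^n)_i\big),&\text{outside outages, with }|w_i|\le1,\\ w_i-m_i,&\text{during outages, with }|w_i|\le1+\theta.\end{cases}\tag{6}$$
Both branches satisfy $|u_i|\le\bar u$.

During an outage, let $\tau$ be the time since its start and set $\sigma=\tau-b$. Then $0\le\sigma\le\tau$ and $\dot\sigma=\kappa\zeta$. For $j=1,\dots,n$, define
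$$B_j(\tau)=\frac{\theta\,\tau^{n+1-j}}{(n+1-j)!}.$$
Starting from zero, agent $i$ integrates
$$\dot\Delta_i^j=\kappa\zeta B_j'(\sigma)\operatorname{sign}\big((\mathcal L(e^j-\Delta^j))_i\big).\tag{7}$$
At the end of the outage it adds $\boldsymbol\Delta_i=(\Delta_i^1,\dots,\Delta_i^n)$ to $\mathbf z_i$. Equations (6) and (7) use one-hop information only.

We also allow $\kappa=\infty$, which stands for instantaneous relaying over $\mathcal G$. Outages then coincide with blackouts, $\kappa/(\kappa-1)$ is read as $1$, and at the end of a blackout
$$\Delta_i^j=e_i^j-\tfrac12\big(\max_le_l^j+\min_le_l^j\big).$$

**Lemma 3.** Except in the interior of outages, $\mathbf e_1=\dots=\mathbf e_N$. An outage of length $\tau$ produces jumps with $|\Delta_i^j|\le B_j(\tau)$.

*Proof.* Suppose that $\dot\xi_i=f_i-k(t)\operatorname{sign}((\mathcal L\xi)_i)$, where $k\ge0$ and $|f_i-f_l|\le2g(t)$ for all $i,l$. Let $\omega=(\max_i\xi_i-\min_i\xi_i)/2$. Almost everywhere, the derivative of the maximum equals $\dot\xi_i$ for every maximizer $i$, and likewise for the minimum.

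If $\omega>0$, strong connectivity provides a maximizer with $(\mathcal L\xi)_i>0$ and a minimizer with $(\mathcal L\xi)_i<0$. Hence $\dot\omega\le g-k$ on $\{\omega>0\}$. If $\omega(s)=0$ and $E(t)=\int_s^t(g-k)$ stays nonnegative, then $(\omega-E)_+$ is nonincreasing, and so
$$\omega(t)\le E(t).\tag{8}$$

The $\mathbf e_i$ agree initially. Between outages, apply (8) to $\xi=e^n$ with $g=k=\theta$. The last components remain equal, and integration gives equality of the others.

During an outage, $|\dot e_i^j-\dot e_l^j|\le2B_j'(\tau)$. Applied to $\xi=e^j-\Delta^j$, (8) gives $\omega\le B_j(\tau)-B_j(\sigma)$. At the end of the outage $\sigma=\tau$, so the jump restores equality of the $\mathbf e_i$. Integrating (7) gives $|\Delta_i^j|\le B_j(\sigma)$.

For $\kappa=\infty$, both claims follow from $|e_i^j-e_l^j|\le2B_j(\tau)$. ∎

The time-to-go in [5], [6] pauses during a blackout. Ours increases. For $\lambda>0$, define
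$$L(0)=t_c,\qquad \dot L=\begin{cases}\lambda,&\text{during outages},\\-1,&\text{outside outages, if }L>0,\\0,&\text{otherwise}.\end{cases}\tag{9}$$
Let $V(t)$ be the measure of $\{s\le t:L(s)>0\}$. By (5),
$$0\le L(t)=t_c-V(t)+(1+\lambda)O(t)\le t_c-V(t)+c|\Upsilon_A(0,t)|,\qquad c=\frac{(1+\lambda)\kappa}{\kappa-1}.\tag{10}$$
Thus $L$ vanishes no later than $t_c^F$. By Lemma 3, the pair $(t_c,c)$ is attainable once the inputs $w_i$ ensure that
$$L(t)=0\quad\Longrightarrow\quad\mathbf z_i(t)=0\ \text{ for all }i.\tag{11}$$
In that case, (10) also bounds the time spent out of consensus in $[0,t]$ by $t_c+c|\Upsilon_A(0,t)|$.

For second-order agents, set
$$q=\sqrt{2\theta(1+\theta)},\qquad \lambda=\theta+q,\qquad C=1+\theta+q.$$
Use $w_i=0$ when $L=0$ and throughout any outage that starts with $L=0$. At other times, use
$$w_i=\begin{cases}-\operatorname{sign}\big(z_i+\tfrac12L\dot z_i\big),&\text{outside outages},\\[2pt]-(1+\theta)\operatorname{sign}\big(z_i+\tfrac12(L+\theta\tau)\dot z_i\big),&\text{during outages}.\end{cases}\tag{12}$$
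The first switching surface is that of [6] with scaling function $2/L$.

**Theorem 1.** Let $n=2$. Under Assumptions 1 and 2, the pair $(t_c,c)$ is attainable if and only if
$$t_c\ge T_0\qquad\text{and}\qquad c\ge C=1+\theta+\sqrt{2\theta(1+\theta)}.$$
The protocol (6), (7), (9), (12) attains $c=C$ with $\kappa=\infty$. It attains each $c>C$ as a one-hop protocol with $\kappa=c/(c-C)$. For every $t$, it spends at most $t_c+c|\Upsilon_A(0,t)|$ of the interval $[0,t]$ out of consensus.

*Proof.* **Necessity.** Lemma 2(i) gives $t_c\ge T_0$. For $\theta\le s<\theta+q$, take $p(t)=1+(s+\theta)/2-t$. Direct integration gives
$$\theta\int_0^1|p|-\int_1^{1+s}|p|=\frac{q^2-(s-\theta)^2}{4}>0.\tag{13}$$
After rescaling, (4) holds with $\rho=1/(1+s)$. Letting $s\uparrow\theta+q$ yields $c\ge C$.

**Sufficiency.** Choose the plan with $|w_i^0|\le1$. Drop the index $i$, write $v=\dot z$, and define
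$$S=z+\tfrac12Lv,\qquad G=|S|+\tfrac14(v^2-L^2).$$
We show that $G\le0$ except in the interior of outages. This implies (11).

*Initial time.* Here $L=t_c$, $v=-\int_0^Lw^0$, and $S=\int_0^L(t-L/2)w^0\,dt$. In particular $|v|\le L$, and
$$\pm S=\int_0^L\Big(\pm\big(t-\tfrac L2\big)-\tfrac v2\Big)w^0\,dt-\frac{v^2}2\le\frac{L^2+v^2}4-\frac{v^2}2.$$
Hence $G(0)\le0$.

*Between outages.* While $L>0$, we have $\dot S=(v+Lw)/2$. Where $S\ne0$, (12) gives $\dot G=0$. Almost everywhere on $\{S=0\}$ we have $w=-v/L$, which gives $\dot G=-2G/L$. Thus $G$ cannot become positive. When $L$ reaches zero, so do $z$ and $v$, and $w=0$ keeps them there.

*During an outage.* Let $L_0$ be the value of $L$ at its start, and put
$$M=L+\theta\tau,\qquad R=L-\theta\tau=L_0+q\tau,\qquad Q=R^2-q^2\tau^2=L_0^2+2qL_0\tau,$$
$$\hat S=z+\tfrac12Mv,\qquad \hat G=|\hat S|+\tfrac14(v^2-Q).$$
At the start, $\hat G=G\le0$. If $L_0=0$, then $\hat G\equiv0$. Suppose that $L_0>0$.

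Where $\hat S\neq0$, write $\varsigma=\operatorname{sign}\hat S$. Using $\dot M=2\theta+q$ and $q^2=2\theta(1+\theta)$, we obtain
$$2\dot{\hat G}=(1+\theta+q)\varsigma v-(1+\theta)M-qL_0=C(\varsigma v-R).$$
Since $v^2\le R^2+4\hat G$, this gives $\dot{\hat G}\le C\hat G/L_0$ wherever $\hat G>0$. Almost everywhere on $\{\hat S=0\}$ we have $w=-(2+\dot M)v/M$, and so $2\dot{\hat G}=vw-qL_0\le0$. Grönwall's inequality yields $\hat G\le0$ throughout the outage. In particular, $|v|\le\sqrt Q\le L$.

*At the jump.* Lemma 3 gives $|\Delta^1|\le\theta\tau^2/2$ and $|\Delta^2|\le\theta\tau$. In terms of the state before the jump, the new value of $G$ is the maximum over $\varsigma=\pm1$ of
$$\varsigma\big(z+\tfrac12Lv\big)+\varsigma\Delta^1+\tfrac12\varsigma\Delta^2(L+\varsigma v)+\tfrac14\big(v^2+(\Delta^2)^2-L^2\big).$$
Because $L+\varsigma v\ge0$, this is at most
$$\varsigma\hat S+\tfrac14\big(v^2-L^2+2\theta\tau L+\theta^2\tau^2+2\theta\tau^2\big)=\varsigma\hat S+\tfrac14(v^2-Q)\le\hat G\le0.$$
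Induction over the outages proves (11), and (10) gives the remaining claims. ∎

**Corollary 1.** Let $n=2$, and consider the attacks satisfying $|\Upsilon_A(0,t)|\le t/\nu_1+\nu_2$, where $\nu_1>1$ and $\nu_2>0$.

(i) If $\nu_1>C$, then for each $c\in(C,\nu_1)$ a one-hop protocol reaches consensus by time $\nu_1(T_0+c\nu_2)/(\nu_1-c)$.

(ii) If $\nu_1<C$, no protocol can guarantee that consensus is ever reached.

*Proof.* For (i), insert the duration bound in (2) and use Theorem 1. For (ii), choose $s$ in (13) with $1+s\ge\nu_1$, and apply Lemma 2(ii) with $\Pi=\nu_2$. ∎

At higher order we cancel each jump by a separate input and add these inputs. Arbitrarily many corrections may be active at once. The weight $1/y$ in the next lemma makes the bound on their total amplitude telescope.

**Lemma 4.** Let $0<\rho\le\eta<1$, and suppose that
$$\theta\int_0^\rho|p(y)|\,dy<\int_\eta^1|p(y)|\,\frac\eta y\,dy\quad\text{for all nonzero }p\in\mathcal P.\tag{14}$$
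Then, for all sufficiently large $t_c$ and every $c>1/\rho$, a one-hop protocol attains $(t_c,c)$.

*Proof.* By compactness, there is $\varepsilon>0$ such that (14) remains true with its right side multiplied by $1-\varepsilon$. Take $t_c$ large enough for a plan with $|w_i^0|\le\varepsilon$. Set $\lambda=1/\rho-1$, choose $\kappa$ from (10), and drop the index $i$.

Let outage $k$ have length $\tau_k$, end at $t_k$, and produce the jump $\boldsymbol\Delta$. Define
$$L_k=L(t_k),\quad D_k=t_k+L_k,\quad \mu_k=\frac{\lambda\tau_k}{L_k}\le1,\quad y_k(t)=\rho+(1-\rho)\frac{t-t_k}{L_k}.$$
The map $y_k$ sends $[t_k-L_k/\lambda,t_k]$ to $[0,\rho]$ and $[t_k,D_k]$ to $[\rho,1]$. Let $I_k=\{t:\eta\le y_k(t)\le1\}$, a subinterval of $[t_k,D_k]$.

*One correction.* We claim that some input $w^k$, supported on $I_k$, steers $\boldsymbol\Delta$ to zero at $D_k$ and satisfies
$$|w^k(t)|\le(1-\varepsilon)\,\mu_k\,\eta/y_k(t).\tag{15}$$
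By (3) and convex separation, it suffices to show that
$$|\langle p,\boldsymbol\Delta\rangle_{t_k}|\le(1-\varepsilon)\mu_k\int_{I_k}|p|\,\frac{\eta}{y_k}\,dt\quad\text{for all }p\in\mathcal P.\tag{16}$$
Factor $p(t_k+s)=\alpha\prod_j(s-\gamma_j)$ over $\mathbb C$, and define $p^*(t_k+s)=|\alpha|\prod_j(|\gamma_j|-s)$. Then $|p^*|\le|p|$ on $[t_k,\infty)$. The coefficient of $s^l$ in $p^*(t_k-s)$ is at least $|p^{(l)}(t_k)|/l!$. In particular, $p^*(t_k-s)$ is nonnegative and nondecreasing for $s\ge0$. Lemma 3 gives
$$|\langle p,\boldsymbol\Delta\rangle_{t_k}|\le\theta\sum_{l=0}^{n-1}\frac{|p^{(l)}(t_k)|\,\tau_k^{l+1}}{(l+1)!}\le\theta\int_0^{\tau_k}p^*(t_k-s)\,ds\le\mu_k\theta\int_0^{L_k/\lambda}p^*(t_k-s)\,ds.$$
The strengthened form of (14), applied to $p^*$ in the variable $y_k$, proves (16).

*The sum of the corrections.* Put $w=w^0+\sum_kw^k$. This input is causal, because $w^k$ is determined at $t_k$. Fix $t$, and consider the indices $k$ with $t\in I_k$. For these, define
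$$H_k=D_k-t\ge0,\qquad R_k=\rho H_k+t-t_k=y_kL_k>0,$$
so that $1/y_k=1+(1-\rho)H_k/R_k$.

The function $t+L(t)$ has slope in $[0,1/\rho]$, and its slope is $1/\rho$ during outages. For two such indices $j<k$, it follows that
$$\tau_k\le\rho(H_k-H_j)\le t_k-t_j.$$
The second inequality says that $R_j\ge R_k$. Therefore
$$\frac1{y_k}-\frac1{y_j}\ge\frac{(1-\rho)(H_k-H_j)}{R_k}\ge\frac{\lambda\tau_k}{R_k}=\frac{\mu_k}{y_k}.$$
Sum over consecutive indices, and use $\mu_k\le1$ for the first. Then $\sum_k\mu_k/y_k$ is at most the last value of $1/y_k$, hence at most $1/\eta$. By (15), $|w|\le1$.

If $L(t)=0$, monotonicity of $t+L(t)$ shows that $t\ge t_c$ and that $t\ge D_k$ for every completed outage. Superposition gives $\mathbf z(t)=0$, which is (11). ∎

The obstruction (4) and the sufficient condition (14) are close enough to determine the blackout cost at every order. Define
$$A=\operatorname{arsinh}\theta^{-1/2},\qquad \Gamma_n(\theta)=\coth^2(A/n).$$

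**Theorem 2.** Under Assumptions 1 and 2, the following hold for $n\ge2$.

(i) For every $\theta>0$, $\ \Gamma_n(\theta)/6\le c^\star\le52\,\Gamma_n(\theta)$.

(ii) As $\theta\to0$, $\ c^\star/\Gamma_n(\theta)\to1$, uniformly in $n$, the graph, and the initial states.

(iii) For fixed $n$, as $\theta\to0$, $\ c^\star-1\sim(4^{n-1}\theta/n)^{1/n}$.

The same statements hold when $c^\star$ is defined using one-hop protocols only.

*Proof.* We use $\theta\sinh^2A=1$ and the inequality $\tanh(sx)\le s\tanh x$ for $s\ge1$, $x>0$.

For $\beta>0$, put $\eta=\tanh^2\beta$. For an integer $r\ge1$, consider the normalized Fejér kernel
$$f_r(y)=\Big(\frac{\sin r\varphi}{r\sin\varphi}\Big)^2,\qquad \sin^2\varphi=\frac{y-\eta}{1-\eta}.$$
It is a real-rooted polynomial of degree $r-1$ in $y$. On $[0,\eta]$ the angle $\varphi$ is imaginary, and
$$f_r\ge1,\qquad f_r(0)=\Big(\frac{\sinh r\beta}{r\sinh\beta}\Big)^2.$$
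On $[\eta,1]$ we have $0\le f_r\le1$ and $(y-\eta)f_r\le r^{-2}$. Hence
$$f_r(y)\le\Big(1+\frac1{r^2\eta}\Big)\frac\eta y,\qquad \eta\le y\le1.\tag{17}$$
On this interval $f_r$ first falls from $1$ to $0$. The hump beginning at $\varphi=k\pi/r\le\pi/2$ has height at most $(r\sin(k\pi/r))^{-2}\le(2k)^{-2}$. Consequently,
$$\int_\eta^1|f_r'|\le1+\frac{\pi^2}{12}<2.\tag{18}$$

*Lower bounds.* Take $\rho=\eta$ and $p=f_{n+1}'$ in (4). By (18) and Lemma 2,
$$F^2\ge1+\frac2\theta=\cosh2A\quad\Longrightarrow\quad c^\star\ge\coth^2\beta,\tag{19}$$
where
$$F=\frac{\sinh((n+1)\beta)}{(n+1)\sinh\beta}=\frac1{n+1}\sum_{k=0}^ne^{(n-2k)\beta}=\frac1{n+1}\sum_{k=0}^n\cosh((n-2k)\beta).$$
The mean of $(n-2k)^2$ is $n(n+2)/3$, and $\cosh\sqrt x$ is convex. Thus $F\ge\cosh(n\beta/\sqrt3)$. Comparison of power series gives $\cosh^2(\sqrt2A)\ge\cosh2A$. So (19) applies with $\beta=\sqrt6A/n$ and yields $c^\star\ge\Gamma_n/6$.

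For $0<\varepsilon<1/2$, the terms with $k\le\varepsilon n/2$ give $F\ge(\varepsilon/4)e^{(1-\varepsilon)n\beta}$. With $\beta=A/((1-2\varepsilon)n)$, we obtain $F\ge e^A$ once $A$ exceeds a constant depending only on $\varepsilon$. Then (19) gives $c^\star\ge(1-2\varepsilon)^2\Gamma_n$.

*Upper bounds.* Let $p\in\mathcal P$, $l=n+r-1$, and $I=\int_\eta^1|p|f_r$. The polynomial $pf_r$ has an antiderivative of degree at most $l$ that is bounded by $I/2$ on $[\eta,1]$. The substitution $\xi=(1+\eta-2y)/(1-\eta)$ maps $[\eta,1]$ to $[-1,1]$ and $[0,\eta]$ to $[1,\cosh2\beta]$. Lemma 1(i) gives, for $0\le y\le\eta$,
$$|p(y)|\le|p(y)|f_r(y)\le\frac{I\,\mathsf T_l'(\cosh2\beta)}{1-\eta}=\frac{Il}2\coth\beta\,\sinh2l\beta\le\frac{Il\beta}{2\eta}\sinh2l\beta.$$
By (17), condition (14) therefore holds if $\rho\le\eta$ and
$$\frac\rho\eta\Big(1+\frac1{r^2\eta}\Big)\frac{l\beta\sinh2l\beta}{2\sinh^2A}<1.\tag{20}$$

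For (i), take $r=n$, $K=\max\{1,A/2\}$, and $\beta=K/(2n)$. Then $l\beta<K$ and $1/(n^2\eta)\le\coth^2(1/2)<4.7$. There are two cases.

- If $A\ge2$, take $\rho=\eta$. The left side of (20) is at most $1.425A/\sinh A<1$, and $1/\rho=\coth^2(A/(4n))\le16\Gamma_n$.
- If $A<2$, take $\rho=\eta A^2/11$. The left side is at most $2.85\sinh(2)/11<1$, and $1/\rho<52n^2/A^2\le52\Gamma_n$.

Lemma 4 completes the proof of (i).

For (ii), take $r=\lfloor\varepsilon n\rfloor+1$, $\beta=A/((1+2\varepsilon)n)$, and $\rho=\eta$. Then
$$l\beta\le\frac{1+\varepsilon}{1+2\varepsilon}A,\qquad r^2\eta\ge\varepsilon^2\tanh^2\frac A{1+2\varepsilon}.$$
The left side of (20) tends to zero as $A\to\infty$, uniformly in $n$. Hence $c^\star\le\coth^2\beta\le(1+2\varepsilon)^2\Gamma_n$ for large $A$. Together with the lower bound, this proves (ii).

*Fixed order.* Put $\lambda=1/\rho-1$ and
$$\Phi=\max_{p\ne0}\frac{\int_0^\rho|p|}{\int_\rho^1|p|}=\max_{p\ne0}\frac{\int_{-1/\lambda}^0|p|}{\int_0^1|p|}.$$
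Lemma 2 gives $c^\star\ge1+\lambda$ if $\theta\Phi>1$. Lemma 4 with $\eta=\rho$ gives $c^\star\le1+\lambda$ if $\theta\Phi<\rho$.

As $\lambda\to0$, the quantity $n\lambda^n\int_{-1/\lambda}^0|p|$ tends to the absolute value of the coefficient of degree $n-1$, uniformly on bounded subsets of $\mathcal P$. Lemma 1(ii) yields $\Phi\sim4^{n-1}/(n\lambda^n)$. Since $\rho\to1$, (iii) follows. ∎

For fixed $\theta$, the blackout cost is thus of order $n^2$. It stays bounded as $n$ grows precisely when $\theta$ decreases at least exponentially in $n$.

Unlike Theorem 1, Theorem 2 allows $t_c$ to exceed $T_0$. From order four onward this is unavoidable.

**Proposition 1.** Let $n\ge4$ and $N=2$. There are initial states from which $(T_0,c)$ is not attainable for any finite $c$.

*Proof.* Use $y$, $w$, and opposite disturbances as in Lemma 2(ii). Give $y$ the initial state of $-(t-1)^n/n!$. Then $T_0=1$ and $\langle p,\mathbf y(0)\rangle_0=\int_0^1p$.

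Suppose that $(1,c)$ is attainable. Attack only on $[0,\varepsilon)$, and take $m_1=\bar d-\theta$ there. During the blackout $y^{(n)}=-1+g+h_1-\theta$, where $g=w+\bar u\ge0$ is independent of $h_1$. For small $\varepsilon$, consensus cannot occur in the blackout.

The later disturbance $d_1=\bar d\operatorname{sign}p$ shows that the deadline requires $\langle p,\mathbf y(\varepsilon)\rangle_\varepsilon\le\int_\varepsilon^{1+c\varepsilon}|p|$. For $p\ge0$ on $[\varepsilon,1]$, this reads
$$\int_0^\varepsilon p\,(g+h_1-\theta)\le\int_1^{1+c\varepsilon}|p|.$$
Taking $p=(1-t)^{n-2}$ and $h_1=\theta$ gives $\int_0^\varepsilon g=O(\varepsilon^{n-1})$. Taking $p=(t-\varepsilon)(1-t)^{n-2}$ and $h_1=-\theta$ then gives $\theta\varepsilon^2(1+o(1))\le O(\varepsilon^{n-1})$. This fails as $\varepsilon\to0$. ∎

*Remark 2.* If a larger $t_c$ is acceptable, a bound on the initial disagreement can replace knowledge of the initial states. Suppose that the $j$th components of the initial states differ by at most $2B_j(\tau_0)$ for each $j$. Initialize $\mathbf z_i=0$ and $w_i^0=0$, as though a blackout had started at $-\tau_0$ with $L=0$. The bounds in Lemma 3 are unchanged, so both protocols meet (2) with $t_c=(c-1)\tau_0$.

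## IV. Examples

The following second-order values come directly from Theorem 1 and Corollary 1.

| $\theta$ | Blackout cost $C$ | Critical attack fraction $1/C$ |
|---|---|---|
| $1/49$ | $60/49$ | about $81.7\%$ |
| $1$ | $4$ | $25\%$ |
| $8$ | $21$ | about $4.8\%$ |

In the first row, a sensing error of about $2\%$ of the actuator margin makes each blackout second cost about $1.22$ seconds. The second row describes agents with relative measurements only and actuators twice as strong as the disturbance.

For a worked trajectory, take $\theta=1$, $\kappa=\infty$, and two agents in consensus with $L=0$. A one-second blackout with $h_1=-h_2=1$ produces $\mathbf z_1=-\mathbf z_2=(1/2,1)$ and $L=3$, so that $G=0$. The law (12) applies $w_1=-1$ for two seconds, reaching $(1/2,-1)$, and then $w_1=1$ for one second. Consensus returns exactly four seconds after the attack began.

## V. Conclusions

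For double integrators with bounded inputs, known initial states, and a partly unmeasured disturbance, we characterized all attainable deadlines that are affine in the duration of detected, network-wide attacks. The one-for-one extension of the deadline is unattainable for every $\theta>0$. The optimal coefficient is $1+\theta+\sqrt{2\theta(1+\theta)}$, and its reciprocal is the critical attack fraction. For longer chains, with the attack-free term free, we determined the coefficient within absolute constants, and asymptotically as $\theta\to0$. Its exact value for $n\ge3$ at fixed $\theta$ remains open, as do the effects of link delay and noise.
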